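# Shannon proofs of bounded-arity information inequalities with slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula showed that every information inequality valid over monotone functions has a proof that mentions only polynomially many sets, and left open what happens over polymatroids. We answer this for inequalities whose terms contain at most $r$ variables, when the left-hand side may be multiplied by $1+\varepsilon$. If such an inequality over $n$ variables is valid over polymatroids, then its relaxation has a Shannon proof with $n^{r^{O(1/\varepsilon)}}$ sets, which can be found in polynomial time for fixed $r$ and $\varepsilon$. Our main result is an unconditional lower bound of the same form. For every $r\ge2$, every sufficiently small $\varepsilon$, and infinitely many $n$, some valid inequality needs $n^{r^{\Omega(1/\varepsilon)}}$ sets even after relaxation. We also show that, over polymatroids, it is NP-hard to tell valid inequalities from those with an invalid relaxation when $r=2$ and $\varepsilon$ is a small constant times $1/\log n$.

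## 1 Introduction

A linear inequality between joint entropies is usually established by writing it as a sum of instances of monotonicity and submodularity. Such a *Shannon proof* exists exactly when the inequality holds for all polymatroids. In database theory these proofs certify implications between dependencies [14] and bounds on query outputs, and they can be compiled into query plans [2]. Their size therefore matters. The corresponding validity problem over entropic functions, posed in [1], has recently been shown undecidable [19, 20].

Hannula [11] studied the complexity of validity when an inequality is given as the list of its terms. Over normal polymatroids the problem is coNP-complete. Over monotone functions it is in polynomial time, because a valid inequality decomposes into axioms that involve polynomially many sets. That paper closes by observing that a decomposition over polymatroids might need exponentially many sets. Its three hardness reductions have a common feature: apart from the full variable set on the left-hand side, every term has at most three variables.

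Short Shannon proofs are known in special cases. Im, Moseley, Ngo and Pruhs [13] construct them for simple degree constraints. They also show that constraints on three variables are as hard as arbitrary ones. For submodular functions that need not be monotone, results of Bhaskar and Kumar [5] make instances with bounded terms tractable. In the negative direction, Seshadhri and Vondrák [18] give an exponentially large minimal obstruction to submodular extension, but their instance is itself exponentially large.

This paper determines how far polynomial-size proofs extend to polymatroids when terms have at most $r$ variables and the left-hand side may be multiplied by $1+\varepsilon$. For every fixed $\varepsilon>0$, proofs of polynomial size exist and can be found in polynomial time. This covers inequalities of the form produced by Hannula's reductions, which over normal polymatroids remain coNP-hard with constant slack. The degree of the polynomial is $r^{O(1/\varepsilon)}$, and our main theorem shows, without complexity assumptions, that degree $r^{\Omega(1/\varepsilon)}$ is necessary for small $\varepsilon$. When the slack is a small constant times $1/\log n$, inequalities on pairs already need proofs of size $2^{n^{\Omega(1)}}$, and the associated gap problem is NP-hard. These lower bounds concern polymatroids and Shannon proofs. We make no claim about proofs that use non-Shannon inequalities.

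## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, abbreviate $U\cup V$ by $UV$, and identify a variable with its singleton. All constants hidden by $O$ and $\Omega$ are absolute.

### 2.1 Set functions

A *set function* over a finite variable set $X$ is a map $h\colon 2^X\to\mathbb R$ with $h(\emptyset)=0$. It is a *polymatroid* if it satisfies the axioms
$$h(UV)\ge h(U)\quad\text{(monotonicity)},\qquad h(U)+h(V)\ge h(UV)+h(U\cap V)\quad\text{(submodularity)}.$$
For any set function, put $h(V\mid U)=h(UV)-h(U)$ and $I_h(U;V\mid W)=h(U\mid W)-h(U\mid VW)$. Submodularity is equivalent to $I_h(x;y\mid W)\ge0$ for all distinct $x,y\notin W$. If $h$ is a polymatroid and $\pi$ is a map between power sets that preserves unions and $\emptyset$, then $h\circ\pi$ is a polymatroid.

The *step function* $s^U$ has value $1$ on sets meeting $U$ and value $0$ elsewhere. Non-negative combinations of step functions are the *normal polymatroids*.

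### 2.2 Inequalities and proofs

An *information inequality* $\phi$ has the form $L(h)\ge R(h)$, where
$$L(h)=\sum_i c_ih(X_i),\qquad R(h)=\sum_j d_jh(Y_j),$$
the coefficients are positive rationals in binary, and no set occurs twice. Other linear inequalities are brought into this form by collecting terms. We write $\phi(h)=L(h)-R(h)$ and
$$\mathrm{wt}(\phi)=\sum_i c_i|X_i|+\sum_j d_j|Y_j|.$$
The inequality is *$r$-ary* if all its sets have at most $r$ elements. It is *almost $r$-ary* if the full variable set may additionally occur on the left. Unless another class is named, *valid* means true for all polymatroids.

A *Shannon proof* of $\phi$ expresses $L-R$ as a non-negative combination of monotonicity and submodularity axioms. Its *size* is the number of distinct sets in these axioms. By Farkas' lemma, $\phi$ is valid if and only if it has a Shannon proof.

The *relaxation* $\phi^\varepsilon$ is the inequality $(1+\varepsilon)L(h)\ge R(h)$. In the *$\varepsilon$-gap problem* over a class of functions, one must accept if $\phi$ is valid over the class and reject if $\phi^\varepsilon$ is not.

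## 3 Intractable cases

Over normal polymatroids, a small constant slack does not help. This follows by replacing the partition problem with maximum cut in the proof of [11, Theorem 2].

**Proposition 1.** *The $\frac1{100}$-gap problem over normal polymatroids is coNP-hard for almost $2$-ary inequalities.*

*Proof.* Given a multigraph with vertex set $X$ and $m$ edges, and a number $t\ge m/2$, it is NP-hard to distinguish maximum cut at least $1.06\,t$ from maximum cut at most $t$ [12]. Summing over edges, consider
$$t\,h(X)+\sum_{xy}\big(h(x)+h(y)\big)\ \ge\ 2\sum_{xy}h(xy).$$
Let $U\neq\emptyset$ have degree sum $d\le 4t$. On $s^U$ the two sides are $t+d$ and $\mathrm{cut}(U)+d$. Relaxation adds at most $0.05\,t$ to the left. ∎

Over polymatroids, Section 4 will show that every constant slack makes the problem tractable. The rest of this section bounds the cost from below.

### 3.1 Three constructions

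Large terms can be removed by introducing variables that stand for sets, as in [13]. If these variables are arranged in balanced trees, the left-hand side grows only logarithmically.

**Lemma 2.** *Let $r,s\ge2$, and let $\phi$ be an inequality whose sets have at most $s$ elements. One can construct in polynomial time an $r$-ary inequality $\phi'$, using at most $s$ new variables per term of $\phi$, and a union-preserving map $\pi$ from sets of variables of $\phi'$ to sets of variables of $\phi$, such that:*

1. *If $\phi$ is valid, so is $\phi'$.*
2. *If a set function satisfies $0\le h(W)\le\Lambda|W|$ for all $W$, then*
$$(\phi')^\varepsilon(h\circ\pi)\le\phi(h)+4\varepsilon\Lambda\,\mathrm{wt}(\phi)\lceil\log_r s\rceil .$$

*Proof.* For each set $W$ in $\phi$, take a tree of depth at most $\lceil\log_r s\rceil$ whose leaves are the elements of $W$. Its internal nodes are new variables, each with between $2$ and $r$ children. Let $z_W$ be its root. Split the children of each internal node $z$ into non-empty sets $K$ and $K'$, and put
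$$\mathrm{down}_z=h(K\mid z)+h(K'\mid z),\qquad \mathrm{up}_z=\mathrm{down}_z+h(z)-h(KK').$$
These expressions are $r$-ary. Polymatroids satisfy $\mathrm{down}_z\ge h(KK'\mid z)$ and $\mathrm{up}_z\ge h(z\mid KK')$. Summing over the tree gives
$$h(z_W)-\sum_z\mathrm{up}_z\ \le\ h(W)\ \le\ h(z_W)+\sum_z\mathrm{down}_z .$$
Obtain $\phi'$ by substituting the upper bound on the left of $\phi$ and the lower bound on the right. This proves item 1.

Let $\pi$ replace each node by the leaves below it. On $h\circ\pi$ all expressions $\mathrm{down}_z$ and $\mathrm{up}_z$ vanish, so $\phi'(h\circ\pi)=\phi(h)$. Each internal node $z$ contributes at most three positive terms, each of value at most $\Lambda|\pi(z)|$. On each level of a tree the sets $\pi(z)$ are disjoint. Including the roots, the left-hand side of $\phi'$ is thus at most $4\Lambda\,\mathrm{wt}(\phi)\lceil\log_r s\rceil$. ∎

The second construction lowers the conditional mutual information between large sets, while preserving conditional entropies on small sets. Submodularity can then fail only at places that we control. Seshadhri and Vondrák [18] localize violations in a similar way using two special elements. Here each special element is replaced by a large set.

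**Lemma 3.** *Let $u$ be a polymatroid on a disjoint union $E=XA_1\cdots A_k$, with $u(x)\le\Lambda$ for all $x\in E$. Let $\kappa$ be a monotone set function over $[k]$. Put $T=u(E)+\kappa([k])$ and $A_\alpha=\bigcup_{j\in\alpha}A_j$. For $M>0$ with $M|A_j|\ge T$ for all $j$, define*
$$h(W)=\min_{\alpha\subseteq[k]}F_\alpha(W),\qquad F_\alpha(W)=u(WA_\alpha)+\kappa(\alpha)+M\,|W\setminus XA_\alpha| .$$
*Then $h$ is a monotone set function with the following properties.*

1. *$h(W)\le u(W)+M|W\setminus X|$, with equality if $M|W|\le\min_j\kappa(j)$.*
2. *$h(SA_\alpha)=u(SA_\alpha)+\kappa(\alpha)$ for all $S\subseteq X$.*
3. *Let $U,V\subseteq E$ and $S=U\cap V\cap X$. Suppose that $I_h(A_i;A_j\mid SA_\alpha)\ge2\Lambda T/M$ for all $\alpha$ and all distinct $i,j\notin\alpha$. Then $h$ satisfies submodularity for $U,V$.*

*Proof.* Each $F_\alpha$ is non-negative and monotone, and $F_\emptyset(\emptyset)=0$. Item 1 follows by comparing $F_\emptyset$ with the other $F_\alpha$. For item 2, we have $F_\beta(SA_\alpha)\ge T\ge F_\alpha(SA_\alpha)$ if $\beta\not\supseteq\alpha$. If $\beta\supseteq\alpha$, monotonicity gives $F_\beta(SA_\alpha)\ge F_\alpha(SA_\alpha)$.

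For item 3, let $\alpha$ and $\beta$ attain the minimum for $U$ and $V$. Put
$$U'=UA_\alpha,\qquad V'=VA_\beta,\qquad \delta=\kappa(\alpha)+\kappa(\beta)-\kappa(\alpha\cup\beta)-\kappa(\alpha\cap\beta).$$
Counting separately within each $A_j$ gives
$$|U\setminus XA_\alpha|+|V\setminus XA_\beta|\ge|UV\setminus XA_{\alpha\cup\beta}|+|(U\cap V)\setminus XA_{\alpha\cap\beta}|.$$
Since also $(U\cap V)A_{\alpha\cap\beta}\subseteq U'\cap V'$, we obtain
$$h(U)+h(V)-F_{\alpha\cup\beta}(UV)-F_{\alpha\cap\beta}(U\cap V)\ \ge\ I_u(U';V'\mid U'\cap V')+\delta .$$
It suffices to show that the right-hand side is non-negative. If $\alpha$ and $\beta$ are comparable, then $\delta=0$ and we are done.

Otherwise write $U'\cap V'=SA_{\alpha\cap\beta}J$, where $J\subseteq(U\setminus XA_\alpha)\cup(V\setminus XA_\beta)$. Since $h\le F_{[k]}\le T$, we have $|J|\le2T/M$. Conditioning on $J$ lowers a mutual information of $u$ by at most $u(J)\le\Lambda|J|$. Hence the right-hand side is at least
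$$I_u(A_\alpha;A_\beta\mid SA_{\alpha\cap\beta})+\delta-2\Lambda T/M=I_h(A_\alpha;A_\beta\mid SA_{\alpha\cap\beta})-2\Lambda T/M,$$
where the equality uses item 2. By the chain rule, this last mutual information is a non-empty sum of terms covered by the hypothesis. ∎

The third construction turns constraints into polymatroids. We work with *positions* $p$, each having its own set $X_p$ of at least two variables, called *labels*. The set of all labels is $X$. All other variables are called *shares*.

The *state* of $p$ in a set $W$ is $\bot$ if $W\cap X_p=\emptyset$, is the label $x$ if $W\cap X_p=\{x\}$, and is $\top$ otherwise. An *assignment* contains exactly one label of each position. Let $\sigma(W)$ add up $0$, $1$ or $2$ for each position, according to whether its state is $\bot$, a label, or $\top$. Let $\|W\|$ add up $0$, $3$ or $4$ in the same way, plus $3$ for each share in $W$.

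**Lemma 4.** *Let $f$ be a set function that depends only on the states of positions and the presence of shares. Suppose that adding one variable changes $f$ by at most $\lambda$. Suppose also that $I_f(x;y\mid W)\ge0$ for all distinct $x,y\notin W$ that are not labels of the same position. Then $f+\lambda\|\cdot\|$ is a polymatroid, and $\lambda\|\cdot\|-f$ is monotone.*

*Proof.* Consider adding a label to a position whose state is $\bot$, another label, or $\top$. The increment of either function lies in $[2\lambda,4\lambda]$, $[0,2\lambda]$, or $\{0\}$, respectively. A share behaves like a first label. This gives monotonicity, and also submodularity for two labels of one position. For all other pairs, $\|\cdot\|$ contributes nothing to $I(x;y\mid W)$. ∎

A *constraint* $t$ has a non-empty scope of at most $q=O(1)$ positions and a set of allowed assignments to them. Let $X_t$ be the set of labels in its scope. Put $\mathrm{viol}_t(W)=0$ if $W\cap X_t$ is an allowed assignment, and $\mathrm{viol}_t(W)=1$ otherwise.

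Give $t$ two shares $a_t,b_t$ and a *type* $\theta\in\{0,1\}$. For $W\subseteq X_ta_tb_t$, let $a,b\in\{0,1\}$ indicate the presence of the two shares, and define
$$f_t=-a\sigma-4qb\sigma-[b=\theta]\,\sigma^2+a(1-\theta-b)\,\mathrm{viol}_t .\tag{1}$$
Adding a label either changes no state, or increases $\sigma$ by one from a value at most $2q-1$. For labels of the second kind, $I_{f_t}(x;y\mid W)$ is at least

- $[b=\theta](2-2)=0$ for labels of different positions,
- $1-1=0$ for a label and $a_t$,
- $4q-(2\sigma+1)-1\ge0$ for a label and $b_t$.

For the pair $a_t,b_t$ it equals $\mathrm{viol}_t(W)$. Lemma 4 therefore gives a polymatroid $u_t=f_t+\lambda_q\|\cdot\|$, for a suitable constant $\lambda_q$. We extend it to larger variable sets by ignoring the additional variables. Its values are $O(1)$, and it has two further properties.

- **(G1)** $I_{u_t}(a_t;b_t\mid S)=\mathrm{viol}_t(S)$ for all $S\subseteq X$.
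- **(G2)** For fixed $a$ and fixed $b\ne\theta$, it is a sum of functions of single positions.

### 3.2 Computational hardness

As in [11, Appendix A], we reduce from three-colorability, but here colorable graphs give *valid* inequalities. We use the following result [7]. For some $\gamma>0$, it is NP-hard to distinguish three-colorable $5$-regular graphs from $5$-regular graphs in which every three-coloring leaves at least a $\gamma$ fraction of the edges monochromatic. We make the inequality independent of the coloring by permuting the colors, as in the zero-knowledge protocol of [9].

**Theorem 5.** *There is $c>0$ such that, for every $r\ge2$, the $\varepsilon$-gap problem over polymatroids is NP-hard for $r$-ary inequalities over $n$ variables with $\varepsilon=c/\lceil\log_r n\rceil$.*

*Proof.* Let the graph have $m$ edges, where $m$ may be assumed larger than any fixed constant. Take a position for each incident vertex–edge pair, with one label for each color. Each vertex $v$ gives a constraint of type $0$, requiring its five positions to have equal colors. Each edge $e$ gives a constraint of type $1$, requiring its two positions to have different colors.

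Put $u=\sum_tu_t$, $A=\{a_t\}_t$ and $B=\{b_t\}_t$. For $Z\subseteq AB$, let $Z_t$ consist of the shares in $Z$ whose constraints have a position in common with $t$. For $S\subseteq X$, put $S_t=S\cap X_t$.

Let $t$ range either over the vertices or over the edges. In both cases, every polymatroid satisfies
$$h(ZX)-\sum_th(X_t\mid Z_tS_t)\ \le\ h(ZS)\ \le\ h(Z)+\sum_th(S_t\mid Z_t).$$
Use the vertices for $Z\in\{\emptyset,A\}$ and the edges for $Z\in\{B,AB\}$. With these choices, (G2) makes both bounds equalities for $h=u$. We obtain
$$I_h(A;B\mid S)\le h(A)+h(B)-h(X)-h(ABX)+\sum_tG_t(S_t),\tag{2}$$
with equality for $h=u$. Here $t$ ranges over all constraints, and
$$G_v(P)=h(P\mid A_v)+h(X_v\mid P),\qquad G_e(P)=h(P\mid B_e)+h(X_e\mid A_eB_eP).$$
On the right of (2), replace each $G_t(S_t)$ by the average of $G_t(P)$ over the assignments $P$ allowed by $t$. Let $\phi$ assert that the result is non-negative. It is computable in polynomial time, and $\mathrm{wt}(\phi)=O(m)$.

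Suppose the graph is three-colorable. Averaging (2) over the six color permutations of a proper coloring shows that $\phi$ is valid.

Next we show that $\phi(u)=0$ for every graph. By (1), for $h=u$ and allowed $P$,
$$G_v(P)-G_v(\emptyset)=-1-2|P|,\qquad G_e(P)-G_e(\emptyset)=-1+2|P| .$$
By (G1), at $h=u$ and $S=\emptyset$ both sides of (2) equal the number of constraints. This cancels the terms $-1$. The terms $\pm2|P|$ cancel because each position belongs to one vertex and one edge.

Now suppose every coloring leaves at least $\gamma m$ edges monochromatic. Given $S\subseteq X$, color each vertex according to $S$ if its constraint is satisfied, and arbitrarily otherwise. Every monochromatic edge is violated or has a violated endpoint. Hence $I_u(A;B\mid S)\ge2\tau$ for all $S$, where $\tau=\gamma m/10$.

Apply Lemma 3 to $A,B$ with $\kappa(1)=\kappa(2)=m$ and $\kappa(\{1,2\})=2m+\tau$. Here $\Lambda=O(1)$ and $T=O(m)$, so a constant $M$ satisfies both $Mm\ge T$ and $2\Lambda T/M\le\tau$. By item 2, $I_h(A;B\mid S)\ge\tau$ for all $S$. By item 3, $h$ is therefore a polymatroid.

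By item 1, each $G_t(P)$ has the same value at $h$ as at $u$. By item 2, it follows that $\phi(h)=\phi(u)-\tau=-\tau$.

The reduction outputs the inequality $\phi'$ of Lemma 2. It is valid in the colorable case. In the other case, $h\circ\pi$ is a polymatroid and $(\phi')^\varepsilon(h\circ\pi)\le-\tau+O(cm)$, which is negative for small $c$. ∎

Consequently, no algorithm that receives $\varepsilon$ and a $2$-ary $\phi$ solves the gap problem over polymatroids in time $|\phi|^{2^{o(1/\varepsilon)}}$, unless every problem in NP can be solved in time $2^{n^{o(1)}}$.

### 3.3 Long proofs

The valid inequalities of Theorem 5 have short proofs that are hard to find. We now construct inequalities that have no short proofs.

**Theorem 6.** *There is $c>0$ with the following properties.*

1. *For every $r\ge2$, every $0<\varepsilon\le c$, and infinitely many $n$, there is a valid $r$-ary inequality $\psi$ over $n$ variables such that every Shannon proof of $\psi^\varepsilon$ has size at least $n^{r^{c/\varepsilon}}$.*
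2. *For infinitely many $n$, there is a valid $2$-ary inequality $\psi$ over $n$ variables such that every Shannon proof of $\psi^{c/\log n}$ has size at least $2^{n^c}$.*

The idea is to add up one inequality for each vertex of a very large cubic bipartite graph. Each edge contributes a term that appears with opposite signs at its two endpoints, so the sum has few terms. A short proof can refer to only a few vertices. As the graph has large girth, these vertices span a sparse subgraph. We can then choose the values of the edge terms so that every axiom in the proof holds while its conclusion fails.

We need a description of the graph by local constraints. The following lemma, proved in Appendix A, provides one.

**Lemma 7.** *There are infinitely many integers $\ell$ such that, for every $k\ge8$, the following objects exist:*

- *a bipartite graph $H$ of girth at least $k\ell/2$, with sides $V^+,V^-$, whose edges are partitioned into perfect matchings $H_1,H_2,H_3$;*
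- *an integer $N$ with $k\le N\le k^{O(1)}$, and disjoint sets of positions $\Pi_0,\dots,\Pi_3$, where $|\Pi_0|=O(N)$, $|\Pi_1|=|\Pi_2|=|\Pi_3|=N$, and each position has at most $2^{O(\ell)}$ labels;*
- *sets $\Sigma^+,\Sigma^-$ of constraints with scopes of size $O(1)$, where each position occurs in $O(1)$ constraints;*
- *for each $i\in[3]$ and $e\in H_i$, an assignment $S_e$ to $\Pi_i$.*

*They satisfy the following conditions.*

1. *Assignments of distinct edges of $H_i$ differ in at least $N/4$ positions.*
2. *For each $v\in V^\pm$, the assignments of its three edges extend to an assignment $S_v$ that satisfies $\Sigma^\pm$.*
3. *For each $S\subseteq X$ and each sign, there is a vertex $v^\pm(S)\in V^\pm$ such that $S$ and $S_{v^\pm(S)}$ have different states in only $O\big(\sum_{t\in\Sigma^\pm}\mathrm{viol}_t(S)\big)$ positions of $\Pi_1\Pi_2\Pi_3$.*

*Proof of Theorem 6.* Take the objects of Lemma 7, with $k$ larger than a suitable constant.

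**The inequality.** Introduce shares $a_t,b_t$ for $t\in\Sigma^+$, shares $c_t,d_t$ for $t\in\Sigma^-$, and shares $a_p,b_p,c_p,d_p$ for $p\in\Pi_1\Pi_2\Pi_3$. Group them by letter into sets $A,B,C,D$. Each of these has between $N$ and $O(N)$ elements. Let $Y$ contain two fixed labels of every position. For $S\subseteq X$, write $S^i$ for the labels of $S$ at positions in $\Pi_i$.

For a label $x$ of position $p$, let $\mathcal N(x)$ consist of the labels and shares of $p$ and of all constraints containing $p$. Fix an order on $X$. For $V\subseteq X$, put
$$\hat h(V\mid U)=\sum_{x\in V}h\big(x\mid(U\cup\{x'\in V:x'<x\})\cap\mathcal N(x)\big).$$
By the chain rule, polymatroids satisfy $h(V\mid U)\le\hat h(V\mid U)$.

For $v\in V^+$ and $S=S_v$, define
$$\begin{aligned}\phi_v(h)={}&\Big[h(A)+\hat h(S^0\mid A)+\sum_{i=1}^3h(S^i\mid A)\Big]+\big[h(B)+\hat h(S\mid B)\big]\\&-\big[h(Y)-\hat h(Y\mid S)\big]-\big[h(ABY)-\hat h(Y\mid ABS)\big].\end{aligned}$$
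On polymatroids, the first two brackets bound $h(AS)$ and $h(BS)$ from above. The last two bound $h(S)$ and $h(ABS)$ from below. Thus $\phi_v(h)\ge I_h(A;B\mid S)$.

For $v\in V^-$ and $S=S_v$, define
$$\begin{aligned}\phi_v(h)={}&\big[h(AC)+\hat h(S\mid AC)\big]+\big[h(AD)+\hat h(S\mid AD)\big]-\big[h(ACDY)-\hat h(Y\mid ACDS)\big]\\&-\Big[h(AY)-\hat h(Y^0\mid AS^0)-\sum_{i=1}^3\big(h(Y^i\mid A)+\hat h(S^i\mid Y^i)-h(S^i\mid A)\big)\Big].\end{aligned}$$
The $i$th summand in the last bracket is at least $h(Y^i\mid AS^i)$, so that bracket is at most $h(AS)$. Thus $\phi_v(h)\ge I_h(C;D\mid AS)$.

It follows that the inequality
$$\phi:\qquad\frac1{|V^+|}\sum_{v\in V^+\cup V^-}\phi_v(h)\ge0$$
is valid. For each edge $e$, the term $h(S_e\mid A)$ cancels between its two endpoints. The rest of each $\phi_v$ consists of $O(N)$ terms of size $O(1)$, and $O(1)$ terms of size $O(N)$ that depend only on the side of $v$. Hence $\mathrm{wt}(\phi)=O(N)$.

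Let $\psi=\phi'$ and $\pi$ be given by Lemma 2. Then $\psi$ is valid and $r$-ary. There are only $(N2^\ell)^{O(1)}$ sets of size $O(1)$, so $\psi$ has $n\le(N2^\ell)^{O(1)}$ variables.

**Edge values.** Let $c_0>0$ be a small constant, and assume
$$\varepsilon\lceil\log_rN\rceil\le c_0.\tag{3}$$
Suppose, towards a contradiction, that $\psi^\varepsilon$ has a Shannon proof of size $s$ with
$$2s^2<(3/2)^{k\ell/4-1}.\tag{4}$$
Call $S$ *relevant* if $S=\pi(U)\cap\pi(V)\cap X$ for some sets $U,V$ in the proof. Let $Q$ consist of the vertices $v^+(S)$ and $v^-(S)$ for all relevant $S$. Then $|Q|\le2s^2$.

A graph with average degree $d\ge2$ and girth $g$ has at least $(d-1)^{g/2-1}$ vertices [3]. By (4), every $Q'\subseteq Q$ therefore spans at most $\frac54|Q'|$ edges. As $H$ is cubic, $Q'$ is incident with at least $\frac74|Q'|$ edges.

By the fractional form of Hall's theorem, each edge can divide one unit between its endpoints so that every vertex of $Q$ receives at least $\frac74$. Let $y_e\in[-1,1]$ be the amount that $e$ gives to $V^+$ minus the amount it gives to $V^-$. With $y(v)=\sum_{e\ni v}y_e$, we get
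$$y(v)\ge\tfrac12\ \text{ on }Q\cap V^+,\qquad y(v)\le-\tfrac12\ \text{ on }Q\cap V^-.\tag{5}$$

**A polymatroid that stores the edge values.** As in the work of Balcan and Harvey [4], we use the freedom to prescribe values on sets that are far apart. For $i\in[3]$ and $P\subseteq X^i$, let $\mathrm{dist}(P,S_e)$ count the positions whose states differ, and put
$$f_i(P)=N\sum_{e\in H_i}y_e\,\chi\!\left(\frac{\mathrm{dist}(P,S_e)}N\right)-\frac{100\,\sigma(P)^2}N,\qquad\chi(\xi)=\max(0,1-10\xi)^2 .$$
By Lemma 7(1), for $N\ge40$, at most one edge contributes to the sum on four sets $P,Px,Px',Pxx'$. On $[0,\infty)$, we have $|\chi'|\le20$ and $\chi'$ is $200$-Lipschitz. Hence adding a label changes $f_i$ by at most $\lambda=20+400=420$.

Suppose $x$ and $x'$ change the states of two different positions. The quadratic term then contributes $200/N$ to $I_{f_i}(x;x'\mid P)$, and the sum contributes at least $-200/N$. By Lemma 4, $g_i=f_i+\lambda\|\cdot\|$ is a polymatroid and $2\lambda\|\cdot\|-g_i$ is monotone.

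For a set $W$ of labels and shares, let $P_i(W)$ be the union of $W\cap X^i$ with all $X_p$ such that $p\in\Pi_i$ and $W$ meets $\{b_p,c_p,d_p\}$. This map preserves unions. Define
$$u_i(W)=\min\big\{\,2\lambda\|P_i(W)\|+8\lambda|W\cap A|,\ \ g_i(P_i(W))+8\lambda N\,\big\}.$$
The minimum of two submodular functions with monotone difference is submodular [15], so $u_i$ is a polymatroid. The first expression attains the minimum when $W\cap A=\emptyset$, and the second when $A\subseteq W$. Hence, for $S\subseteq X$,
$$\begin{aligned}I_{u_i}(A;B\mid S)&=g_i(S^i)-g_i(X^i)+8\lambda N-2\lambda\|S^i\|,\\ I_{u_i}(C;D\mid AS)&=g_i(X^i)-g_i(S^i).\end{aligned}$$
We have $g_i(X^i)=1280N$ and $g_i(S_e)=(1160+y_e)N$. So for $S^i=S_e$, the two quantities are $(720+y_e)N$ and $(120-y_e)N$. Changing the state of one position changes them by $O(1)$.

Give every constraint type $1$. For $t\in\Sigma^-$, let $c_t,d_t$ play the roles of $a_t,b_t$. Put
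$$u=u_1+u_2+u_3+\mu\sum_{t\in\Sigma^+\cup\Sigma^-}u_t .$$
By (G1) and Lemma 7(3), a sufficiently large constant $\mu$ ensures that, for all $S\subseteq X$,
$$I_u(A;B\mid S)\ge\big(2160+y(v^+(S))\big)N,\qquad I_u(C;D\mid AS)\ge\big(360-y(v^-(S))\big)N.\tag{6}$$

All estimates in the definition of $\phi_v$ are equalities for every summand of $u$, for the following reasons.

- A label contributes nothing once two labels of its position are present. So adjoining $S$ to $Y$ changes no value, and $\hat h(S^i\mid Y^i)=0$.
- For $u_t$, the contribution of a label $x$ depends only on variables in $\mathcal N(x)$, so $\hat h$ is exact. Splitting into the four parts given $A$ is exact by (G2).
- The function $u_i$ depends on the labels of one part only. So the splitting is exact, and the terms for part $0$ vanish. Given $B$, $C$ or $D$, labels contribute zero, both to $u_i$ and to its estimate $\hat h$. In the remaining term $\hat h(Y\mid S)$ there are no shares, and there $u_i$ is additive over positions.

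Together with Lemma 7(2), this gives
$$\phi_v(u)=(2160+y(v))N\ \text{ for }v\in V^+,\qquad\phi_v(u)=(360-y(v))N\ \text{ for }v\in V^-.\tag{7}$$

**A function that satisfies the axioms of the proof.** Describe a subfamily of $\{A,B,C,D\}$ by indicators $a,b,c,d$, and put
$$\rho=8(a+b+c+d)-2(a+b)(c+d)-ab(c+d)-cd(1-a+b).$$
Raising an indicator raises $\rho$ by at least $1$. For the pairs $ab,\ cd,\ ac,\ ad,\ bc,\ bd$, the conditional mutual informations of $\rho$ are
$$c+d,\quad1-a+b,\quad2+b-d,\quad2+b-c,\quad2+a+d,\quad2+a+c .$$
So $I_\rho(A;B\mid\emptyset)=I_\rho(C;D\mid A)=0$, and all other such values are at least $1$.

Obtain $\kappa$ from $3000N\rho$ by adding $(2160+\frac14)N$ at $\{A,B\}$ and $(360+\frac14)N$ at $\{A,C,D\}$. Then $\kappa$ is monotone and is at least $N$ on singletons. Its conditional mutual informations for pairs are at least $N$, except in the two distinguished cases.

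Apply Lemma 3 to $u$ and $\kappa$. We have $\Lambda=O(1)$ and $T=O(N)$, so a constant $M$ satisfies $MN\ge T$ and $2\Lambda T/M\le N/4$. Let $h$ be the resulting function. For relevant $S$, equations (5) and (6) and Lemma 3(2) give
$$I_h(A;B\mid S)\ge N/4,\qquad I_h(C;D\mid AS)\ge N/4 .$$
The other mutual informations in Lemma 3(3) are at least $N$. Hence $h$ satisfies submodularity for $\pi(U),\pi(V)$ whenever $U$ and $V$ occur in the proof. Moreover, $h$ is monotone and $\pi(U\cap V)\subseteq\pi(U)\cap\pi(V)$. So $h\circ\pi$ satisfies every axiom of the proof, and therefore satisfies $\psi^\varepsilon$.

On the other hand, passing from $u$ to $h$ preserves all terms $\hat h(\cdot\mid\cdot)$, by Lemma 3(1) and since $N$ is large. It preserves all terms $h(\cdot\mid A)$ by Lemma 3(2). Only the leading term of each bracket changes, and it changes by the corresponding value of $\kappa$. By (7),
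$$\phi_v(h)=\big(\pm y(v)-\tfrac14\big)N\qquad\text{for }v\in V^\pm .$$
The edge values cancel in the sum, so $\phi(h)=-N/2$. Since $0\le h(W)\le(\Lambda+M)|W|$, Lemma 2 and (3) give
$$\psi^\varepsilon(h\circ\pi)\le-N/2+O(c_0N)<0 .$$
This is a contradiction. Under (3), every Shannon proof of $\psi^\varepsilon$ therefore has size $2^{\Omega(k\ell)}$.

**Parameters.** For item 1, put $k=\lfloor r^{c_1/\varepsilon}\rfloor$ for a small constant $c_1$. Since $N\le k^{O(1)}$, condition (3) holds, and $k$ is large enough, once $\varepsilon$ is below an absolute constant. For $\ell\ge\log N$ we have $n\le2^{O(\ell)}$. The size is then $n^{\Omega(k)}\ge n^{r^{c/\varepsilon}}$ for small enough $c$. As no proof has more than $2^n$ sets, $n$ tends to infinity with $\ell$.

For item 2, take $r=2$, fix $\ell$, and let $k$ grow. Then $N\le n\le k^{O(1)}$. So $\varepsilon=c/\log n$ satisfies (3), and the size is $2^{\Omega(k)}\ge2^{n^c}$. ∎

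## 4 Tractable cases

We now show that Theorem 6(1) is optimal up to the constant $c$.

**Theorem 8.** *Let $r\ge2$ and $0<\varepsilon\le1$, and let $\phi$ be a valid almost $r$-ary inequality over $n$ variables. Then $\phi^\varepsilon$ has a Shannon proof in which every set other than the full set has at most $r^{8/\varepsilon}$ elements. Such a proof can be found in time $|\phi|^{O(1)}n^{O(r^{8/\varepsilon})}$. The $\varepsilon$-gap problem over polymatroids for almost $r$-ary inequalities can be solved within the same time.*

The proof rounds a function that satisfies the axioms on small sets to a polymatroid. If all variables have comparable values, we add a small charge for each variable and then truncate, so that every large set receives the same value. In general, we do this at every scale and integrate.

Put $t=\lceil r^{5/\varepsilon}\rceil$, so that $2rt\le r^{8/\varepsilon}$. Let $\mathcal F$ consist of the full variable set $X$ and all sets with at most $2rt$ elements.

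**Lemma 9.** *Let $g\colon\mathcal F\to\mathbb R$ satisfy $g(\emptyset)=0$ and all axioms whose sets lie in $\mathcal F$. Then there is a polymatroid $h$ such that $h(X)\le g(X)$ and*
$$g(S)\le h(S)\le(1+\varepsilon)g(S)\qquad\text{whenever }|S|\le r .$$

*Proof.* For $\theta>0$, put $S_\theta=\{x\in S:g(x)\ge\theta\}$ and
$$h_\theta(S)=\begin{cases}\min\{t\theta,\ g(S_\theta)+\theta|S_\theta|/r\}&\text{if }|S_\theta|<rt,\\ t\theta&\text{otherwise.}\end{cases}$$
This is a monotone set function. If $h_\theta(U)$ or $h_\theta(V)$ equals $t\theta$, submodularity for $U,V$ follows from monotonicity. Otherwise $|U_\theta V_\theta|<2rt$, and it follows from the axiom for $g$ at $U_\theta,V_\theta$. Thus $h_\theta$ is a polymatroid, and so is
$$\tilde h(S)=\int_0^\infty h_\theta(S)\,\frac{d\theta}\theta .$$
The integral converges because $h_\theta(S)/\theta$ is at most $t$ and vanishes for large $\theta$.

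Let $|S|\le r$ and $v=g(S)$. Then $h_\theta(S)=0$ for $\theta>v$. Monotonicity and subadditivity give $v-r\theta\le g(S_\theta)\le v$, and hence
$$\min(t\theta,v)-r\theta\ \le\ h_\theta(S)\ \le\ \min(t\theta,v)+\theta .$$
Integrating the lower bound over $(0,v/r)$ and the upper bound over $(0,v)$ yields
$$v\ln(t/r)\ \le\ \tilde h(S)\ \le\ v\,(2+\ln t).$$
Since $\ln(t/r)\ge(4\ln r)/\varepsilon\ge(2+\ln r)/\varepsilon$, we have $2+\ln t\le(1+\varepsilon)\ln(t/r)$.

Set $h=\min\{\tilde h/\ln(t/r),\ g(X)\}$. A truncated polymatroid is a polymatroid. The lower bound on $h(S)$ survives truncation because $g(S)\le g(X)$. ∎

*Proof of Theorem 8.* Let $g$ and $h$ be as in Lemma 9. Since $\phi$ is valid and almost $r$-ary,
$$R(g)\le R(h)\le L(h)\le(1+\varepsilon)L(g).$$
Thus the axioms over $\mathcal F$ imply $\phi^\varepsilon$. By Farkas' lemma, $\phi^\varepsilon$ is a non-negative combination of them. Such a combination is a solution of a linear program with $O(|\mathcal F|^2)$ variables and constraints.

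For the gap problem, accept exactly when this program is feasible. It is feasible if $\phi$ is valid, and infeasible if $\phi^\varepsilon$ is not valid. ∎

## 5 Conclusion

For inequalities of bounded arity, the polynomial-size decompositions that Hannula obtained for monotone functions extend to polymatroids once any fixed slack is allowed. For $r\ge2$ and small $\varepsilon$, the optimal degree of the polynomial is $r^{\Theta(1/\varepsilon)}$. The table summarizes the results for almost $r$-ary inequalities with fixed $r\ge2$.

| Functions | Slack | Gap problem | Worst-case size of Shannon proofs |
|---|---|---|---|
| normal polymatroids | $1/100$ | coNP-hard | not applicable |
| polymatroids | small fixed $\varepsilon$ | in P | $n^{r^{\Theta(1/\varepsilon)}}$ |
| polymatroids | $c/\log n$, for a small constant $c$ | NP-hard | at least $2^{n^{\Omega(1)}}$ |

Three questions are left open. First, Theorem 2 of [11] bounds only the sets on the right-hand side, and we do not know whether Theorem 8 extends to arbitrary sets on the left. Second, for fixed $\varepsilon$ our lower bound is on proof size, so it does not exclude a decision procedure running in time $f(r,\varepsilon)\,|\phi|^{O(1)}$ that produces no Shannon proof. Third, we do not know the complexity of the gap problem with constant slack over entropic functions.

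## A Describing a graph of large girth by local constraints

We prove Lemma 7 using the following standard results.

- **Good codes** (Gilbert–Varshamov). For every $k$, there is an injective linear map $\mathrm{Enc}\colon\mathbb F_2^{4k}\to\mathbb F_2^m$ with $m=O(k)$ and minimum distance at least $m/4$.
- **Low-density codes** [8]. For infinitely many $\ell$, there is a linear code $\mathcal D\subseteq\mathbb F_2^{\ell'}$ of dimension $\ell$, length $\ell'=O(\ell)$ and distance $\Omega(\ell)$, defined by at most $\ell'$ parity checks of size $O(1)$. We order the coordinates so that the first $\ell$ determine the codeword.
- **Assignment testers** [6, Section 9]. A Boolean circuit can be turned into a polynomially long list of constraints of arity $O(1)$, on its inputs and on auxiliary variables over a fixed alphabet, with two properties. Every accepted input extends to an assignment satisfying all constraints. For an input at relative distance $\delta$ from the accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the constraints.
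- **Expanders.** On every finite set there is a graph of degree $O(1)$ in which each subset of at most half the vertices has at least as many outgoing edges as elements.

The graph below is a variant of that of Margulis [16]. Running many testers in parallel over a large alphabet follows Guruswami et al. [10]. The final reduction of degrees is that of Papadimitriou and Yannakakis [17].

**The graph.** Let $V^+$ and $V^-$ be copies of the group of $2\times2$ matrices modulo $2^{k\ell}$ that are congruent to the identity modulo $2$. The matching $H_i$ joins $z\in V^+$ to $zP_i\in V^-$, where
$$P_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad P_2=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad P_3=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
A cycle of length $2j$ gives a product $P_{i_1}P_{i_2}^{-1}\cdots P_{i_{2j}}^{-1}$ that is congruent to the identity and has distinct consecutive indices. Delete the factors with index $1$. What remains is a non-empty reduced word, since factors that were separated by a deleted one have the same exponent.

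By Sanov's theorem, $P_2$ and $P_3$ freely generate a free group over $\mathbb Z$ (see [16]). So the integer product is not the identity. Its entries have absolute value at most $9^j$, and hence $2^{k\ell}\le9^j+1\le16^j$. The girth is therefore at least $k\ell/2$.

Name each edge of $H_i$ by its endpoint in $V^+$. Three edges $z^i\in H_i$ meet in $V^+$ exactly when $z^1=z^2=z^3$. They meet in $V^-$ exactly when $z^1=z^2P_2=z^3P_3$. In terms of entries, these are equations of the forms $x=y$ and $x=y+2y'$ modulo $2^{k\ell}$.

For an equation of the second form, define $\eta_j=x_j\oplus y_j\oplus y'_{j-1}$ from the binary digits, with $y'_{-1}=0$. The equation holds exactly when these bits are the carries, that is, when $\eta_0=0$ and each $\eta_{j+1}$ is the majority of $y_j,y'_{j-1},\eta_j$. Each such test involves at most three consecutive digits.

Cut each matrix into $\ell$ *words* of $4k$ bits, where word $j$ holds the $j$th block of $k$ digits of every entry. For either side of $H$, the statement that three matrices name the edges of one vertex is then a conjunction of the following conditions: one condition on the first words, which includes congruence to the identity modulo $2$, and one fixed condition applied to every pair of consecutive words.

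**The encoding.** Extend the $\ell$ words of a matrix $z$ to $\ell'$ words by encoding each of the $4k$ bit positions with $\mathcal D$. Apply $\mathrm{Enc}$ to every word, and use the results as the rows of an $\ell'\times m$ array $[z]$. By linearity, the arrays obtained from arbitrary matrices are exactly those whose rows are codewords of $\mathrm{Enc}$ and whose columns lie in $\mathcal D$. Distinct arrays of this kind differ in at least $m/4$ columns.

For either side, the statement that three arrays encode the edges of a vertex is a conjunction of $O(\ell)$ *conditions*:

- each row is a codeword;
- the rows in each parity check of $\mathcal D$ sum to zero;
- the decoded words satisfy the conditions above.

We let every condition also require that its own rows are codewords. Each condition involves $O(1)$ rows and is decided by one of $O(1)$ circuits of size $k^{O(1)}$.

Take an assignment tester for each circuit on each side. By repeating constraints uniformly, we may assume that the testers of each side have $N$ constraints in total and $\Omega(N)$ each. We may also assume that $N\le k^{O(1)}$ is a multiple of $m$ and is at least $2m$.

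Introduce a *bundled variable* for each column of each of the three arrays, with values in $\mathcal D$. Introduce another for each auxiliary variable of each tester. Its value lists one symbol for every condition decided by that circuit. Each bundled variable has $2^{O(\ell)}$ values.

Each tester constraint gives a *bundled constraint*, which requires it to hold for all conditions decided by that circuit. A bundled constraint involves $O(1)$ bundled variables. The arrays of any vertex extend to values that satisfy all bundled constraints of its side.

Conversely, suppose some values violate $\delta N$ bundled constraints of one side. We claim that the arrays differ in $O(\delta m)$ columns from those of a vertex of that side. This is trivial unless $\delta$ is below a small constant, so assume that it is.

By soundness of the testers, each condition can be satisfied by changing $O(\delta m)<m/8$ bits in its rows. Such a change replaces each row by its unique nearest codeword. The changes for different conditions therefore agree, and together they produce the arrays of a vertex. In total $O(\delta m\ell)$ bits change. Every column lies in $\mathcal D$ both before and after, so a column that changes does so in $\Omega(\ell)$ bits. This proves the claim.

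**Bounding the degrees.** For $i\in[3]$, let $\Pi_i$ consist of $N/m$ copies of each column of array $i$. Let $\Pi_0$ contain a separate copy of a bundled variable for each of its occurrences in a bundled constraint. The labels of a copy are the possible values of the variable.

The set $\Sigma^\pm$ contains the bundled constraints of that side, each placed on its own copies. For each bundled variable, it also contains equality constraints along an expander. The vertices of this expander are the copies of the variable that lie in $\Pi_1\Pi_2\Pi_3$ or belong to constraints of that side. Scopes and degrees are $O(1)$.

For an edge $e\in H_i$ named $z$, let $S_e$ give each position of $\Pi_i$ the corresponding column of $[z]$. Conditions 1 and 2 of Lemma 7 follow from the construction.

For condition 3, suppose $S$ violates $\nu$ constraints of $\Sigma^\pm$. We modify it in three steps.

1. Give an arbitrary label to each position in state $\bot$ or $\top$. All constraints on such a position were already violated, so no new violation arises. Every position of $\Pi_1\Pi_2\Pi_3$ lies in an equality constraint, so only $O(\nu)$ of these positions change.
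2. Within each expander, give all copies the most frequent value. By expansion, at most $2\nu$ positions change. Afterwards at most $3\nu$ bundled constraints are violated.
3. Apply the claim with $\delta\le3\nu/N$. It changes $O(\nu m/N)$ columns, and hence $O(\nu)$ positions of $\Pi_1\Pi_2\Pi_3$.

The result agrees on $\Pi_1\Pi_2\Pi_3$ with $S_v$ for some $v\in V^\pm$, which we take as $v^\pm(S)$. ∎
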